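\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Stability of particle filters with polynomially decaying memory, for data generated by the model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider particle algorithms whose potential functions depend on the whole trajectory of a mixing Markov chain, in models where the observations are independent given this trajectory. We assume that the data are generated by the model, that the potentials and their reciprocals have envelopes with bounded moments, and that the state at time $n-j$ has an influence $O(j^{-\alpha})$ on the potential at time $n$. For every $\alpha>1$, we prove that the filtering error with $N$ particles is $O(N^{-1/2})$ in every $L^q$, $q<\infty$, uniformly in time. This holds although the error made by truncating the potentials to $p$ states may vanish as slowly as $p^{1-\alpha}$. For every $\alpha<1$, we construct a model whose time-uniform error does not vanish as $N\to\infty$. As an application, we obtain the stability of the mixture Kalman filter for a fractionally integrated Gaussian signal of any positive order, started at rest, and observed in Gaussian noise with constant variance and a bounded switching mean.
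\end{abstract}

\section{Introduction}

A particle filter can be run over long periods only if its Monte Carlo error does not build up. When the potential at time $n$ is a function of the current state $\Lambda_n$ of a mixing Markov chain, and is bounded above and below, the error with $N$ particles is $O(N^{-1/2})$ uniformly in $n$ \citep{DMG,DM}. Much subsequent work has relaxed the mixing and boundedness conditions within this Markovian framework; see \citet{vH}, \citet{Whi}, \citet{DMO} and, most recently, \citet{DMGJ}.

Potentials that depend on the whole trajectory $\Lambda_{1:n}$ were studied by \citet{CDR}, with the mixture Kalman filter of \citet{ChenLiu} as a leading example. They assume that each potential agrees with a function of the last $p$ states up to a relative error $O(\tau^p)$. If $c$ bounds the ratio of the largest to the smallest value of a potential, and $\tau c^3<1$, they obtain a time-uniform error of order $N^{-(1+3\log c/\log\tau)/2}\log N$.

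Exponential forgetting rules out long-memory models, in which path dependence cannot be removed by adding finitely many components to the state. If a fractionally integrated Gaussian signal of order $d$ is marginalised out, the state $\Lambda_{n-j}$ enters the potential at time $n$ with a coefficient of order $j^{-1-d}$. The truncation error is then of order $p^{-d}$, which is not even square summable in the stationary range $0<d<1/2$. The convergence results that we know for particle filters with fractional signals concern a fixed time \citep{CS}. There is also an obstacle to any argument that treats all data sets alike. For $d<1$, criteria based on the worst-case truncation error, such as that of \citet{Ber}, do not apply. In fact, for suitable potentials and data, the posterior distribution is the ferromagnet of \citet{Dys}, which has a phase transition.

We show that this obstacle disappears when the data come from the model. We suppose that the hidden chain is mixing, that the observations are independent given the chain, and that the potentials and their reciprocals are dominated by functions of the observation with bounded moments of all orders. Let a change in the single state $\Lambda_{n-j}$ modify the potential at time $n$ by $O(j^{-\alpha})$. If $\alpha>1$, the particle error is $O(N^{-1/2})$ uniformly in time, in every $L^q$ with respect to the data and the particles (Theorem \ref{thm:main}). No constant is required to be small. It follows that a number of particles proportional to $n$ suffices to estimate the likelihood of $n$ observations. If $\alpha<1$, there are models for which the time-uniform error does not tend to zero at all (Theorem \ref{thm:sharp}). Thus the critical exponent is one; the case $\alpha=1$ is left open. The bound of \citet{CDR} holds for each fixed data set satisfying its conditions, and allows the potentials to depend on past observations, so it is not contained in ours.

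The starting point is that, along a trajectory drawn from the prior, the contributions of remote states add in quadrature. Writing $\alpha=1+d$, the truncation error is then of order $p^{-1/2-d}$ rather than $p^{-d}$. A similar cancellation underlies the absence of phase transitions in one-dimensional spin glasses with summable interactions \citep{COE}. The difficulty is that the particle trajectories are not drawn from the prior, nor from the posterior: they are the outcome of an unbounded number of selection steps. We prove that they enjoy the same cancellation, by an induction on scales. If the algorithm estimates the likelihood well on intervals of length $\ell$, unbiasedness forces its trajectories to resemble prior trajectories on that scale. This in turn implies that it estimates the likelihood well on intervals of length $2\ell$. The induction starts from a bound that holds for any configuration of the particles, which is why the result is uniform in time.

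Section \ref{sec:model} sets out the hypotheses and the algorithm. Section \ref{sec:trunc} estimates the truncation error along a prior trajectory. Section \ref{sec:forget} deduces a forgetting property of the exact filter, which Section \ref{sec:typical} extends to other initial conditions. The induction on scales occupies Section \ref{sec:scales}. The main theorem is proved in Section \ref{sec:main}, and the counterexample in Section \ref{sec:sharp}. Section \ref{sec:applis} treats fractional Gaussian signals and linear state processes.

\section{Model and notations}\label{sec:model}

The hidden process $(\Lambda_n)_{n\geq1}$ is a Markov chain on a Polish space $E$, with initial distribution $\zeta$ and transition kernels $Q_n$, $n\geq2$. Given this chain, the observations $Y_n$ are independent, and $Y_n$ has density $\Psi_n(y|\Lambda_{1:n})$ with respect to a probability measure $\mu_n$ on a Polish space. The data are always generated by this model. We omit the argument $y$ when it equals $Y_n$.

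\begin{hypothesis}\label{h1}
There exist $\varepsilon\in(0,1]$ and probability measures $\xi_n$ such that
$\varepsilon\xi_n\leq Q_n(\lambda,\cdot)\leq\varepsilon^{-1}\xi_n$ for all $n\geq2$ and $\lambda\in E$.
\end{hypothesis}

\begin{hypothesis}\label{h2}
There exist functions $B_n\geq1$, with $\sup_n\mu_n(B_n^q)<\infty$ for every $q\geq1$, such that
\[
B_n(y)^{-1}\leq\Psi_n(y|\lambda_{1:n})\leq B_n(y).
\]
\end{hypothesis}

\begin{hypothesis}\label{h3}
There exist numbers $\phi_{n,j}$, $0\leq j<n$, such that
\[
|\Psi_n(y|\lambda_{1:n})-\Psi_n(y|\lambda'_{1:n})|\leq B_n(y)\,\phi_{n,j}
\]
whenever the two paths differ at time $n-j$ only. Moreover, for some $d>0$ and $\phi\geq2$, and all $n\geq1$, $p\geq0$,
\begin{equation}\label{eq:tail}
\sum_{j\geq p}\phi_{n,j}^2\leq v_p^2,\qquad v_p=\phi\,(1+p)^{-1/2-d}.
\end{equation}
\end{hypothesis}

Condition \eqref{eq:tail} holds, for a suitable $\phi$, if $\phi_{n,j}\leq C(1+j)^{-\alpha}$ with $\alpha=1+d$. The three hypotheses are in force until the end of Section \ref{sec:main}.

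A function $g(y|\lambda_{1:n})$ is \emph{admissible} at time $n$ if $|g|\leq B_n$ and $g$ satisfies the conditions of Hypothesis \ref{h3}, with its own coefficients $\phi_{n,j}$ and the same $v_p$. A \emph{test function} at time $n$ is a function $f:E^n\to[-1,1]$ whose oscillations in the single coordinates $\lambda_{n-j}$ satisfy \eqref{eq:tail}. Test functions are admissible, and any $[-1,1]$-valued function of $\lambda_n$ alone is a test function.

Let $\pi_n$ be the conditional distribution of $\Lambda_{1:n}$ given $Y_{1:n}$. Let $L_n$ be the conditional density of $Y_n$ given $Y_{1:n-1}$, evaluated at $Y_n$. The particle algorithm is the one studied by \citet{CDR}. Set $\nu_1=\zeta$. At time $n$, draw $N$ independent paths from $\nu_n$, denote their empirical measure by $\nu_n^N$, and put
\[
L_n^N=\nu_n^N(\Psi_n),\qquad
\pi_n^N(f)=\frac{\nu_n^N(\Psi_nf)}{L_n^N},\qquad
\nu_{n+1}(d\lambda_{1:n+1})=\pi_n^N(d\lambda_{1:n})Q_{n+1}(\lambda_n,d\lambda_{n+1}).
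\]
We write $\F_n$ for the $\sigma$-field generated by $Y_{1:n}$ and the particles up to time $n$. The law of the future observations given $\F_n$ is their law given $Y_{1:n}$.

For $k\leq n$ and $x\in E^k$, let $h_{k,n}(x)$ be the conditional density of $Y_{k+1:n}$ given $\Lambda_{1:k}=x$, evaluated at the data, with $h_{n,n}=1$. For a test function $f$ at time $n$, put
\[
\bar h_{k,n}=\frac{h_{k,n}}{\pi_k(h_{k,n})}=\frac{h_{k,n}}{L_{k+1}\cdots L_n},\qquad
F_{k,n}(x)=\E[f(\Lambda_{1:n})\,|\,\Lambda_{1:k}=x,Y_{1:n}]-\pi_n(f).
\]
Bayes' formula defines $F_{k,n}(x)$ for every $x$, and $|F_{k,n}|\leq2$.

Expectations and the norms $\|\cdot\|_q$ refer to both the data and the particles. The letter $C$ denotes constants that depend only on those in the hypotheses and on the exponents under consideration. They never depend on time, on $N$ or on the test function. A positive random variable is \emph{tame} if each of its moments of integer order, positive or negative, is bounded by such a constant. Products, ratios and conditional expectations of tame variables are tame, and so is $B_n(Y_n)$.

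We use two standard facts. First, Hypothesis \ref{h1} implies that, for all $u$ and $x$,
\begin{equation}\label{eq:mix}
\varepsilon^2\,\PP\{(\Lambda_t)_{t>u}\in\cdot\}
\leq\PP\{(\Lambda_t)_{t>u}\in\cdot\,|\,\Lambda_{1:u}=x\}
\leq\varepsilon^{-2}\,\PP\{(\Lambda_t)_{t>u}\in\cdot\},
\end{equation}
with a density that depends on $(\lambda_u,\lambda_{u+1})$ only. Second, for martingale differences $\delta_i$ and $q\geq2$, the Burkholder and Minkowski inequalities give
\begin{equation}\label{eq:burk}
\Big\|\sum_i\delta_i\Big\|_q^2\leq C\sum_i\|\delta_i\|_q^2.
\end{equation}

\section{Truncation error along a prior trajectory}\label{sec:trunc}

We truncate by averaging the remote states. For $g$ admissible at time $t$ and $1\leq u<t$, let
\[
g^u(y|\lambda_{u+1:t})=\E\,g(y|\Lambda_{1:u},\lambda_{u+1:t}),
\]
and let $g^u=g$ for $u\leq0$. Each $\Psi_t^u$ is a probability density that satisfies the bounds of Hypotheses \ref{h2} and \ref{h3}. Functions of $y$ are measured with the norm
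\[
[g]_t=\sum_{q\geq1}2^{-q}\|g/B_t\|_{L^q(\mu_t)}.
\]
Clearly $[g]_t\leq\sup_y|g|/B_t$, and by H\"older's inequality
\begin{equation}\label{eq:norm}
\|B_t^a\,g\|_{L^q(\mu_t)}\leq C[g]_t\qquad(a\geq0,\ q\geq1).
\end{equation}
When $g$ also depends on a path, $[g]_t$ is a function of that path.

\begin{lem}\label{lem:trunc}
There exists $c_1>0$ such that, for every $g$ admissible at time $t$ and all $u'\leq u<t$,
\[
\sup_{\lambda}\,[g-g^u]_t(\lambda)\leq C(t-u)^{-d},\qquad
\E\exp\Big\{c_1\frac{[g^{u'}-g^u]_t^2(\Lambda)}{v_{t-u}^2}\Big\}\leq2.
\]
\end{lem}

\begin{proof}
Put $p=t-u$. The Cauchy-Schwarz inequality on dyadic blocks gives
$\sum_{j\geq p}\phi_{t,j}\leq\sum_{i\geq0}(2^ip)^{1/2}v_{2^ip}\leq Cp^{-d}$, whence the first bound.

Now fix $y$ and $\lambda_{u+1:t}$. Then $(g-g^u)/B_t$ is a centred function of $\Lambda_{1:u}$. Two copies of the chain that differ at time $i$ can be coupled so that they differ at time $l\geq i$ with probability at most $(1-\varepsilon)^{l-i}$. The $i$-th increment of the Doob martingale of this function is therefore bounded by $\sum_{l=i}^u(1-\varepsilon)^{l-i}\phi_{t,t-l}$. By Young's inequality, the squares of these bounds sum to at most $\varepsilon^{-2}v_p^2$. Azuma's inequality yields
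\[
\|(g-g^u)/B_t\|_r\leq C_0\sqrt r\,v_p\qquad(r\geq1),
\]
where $C_0$ does not depend on $r$. By \eqref{eq:mix}, this remains true, with a larger $C_0$, when $\lambda_{u+1:t}$ is replaced by $\Lambda_{u+1:t}$. Integrating over $y$ at exponent $q+r$, we see that $\|(g-g^u)/B_t\|_{L^q(\mu_t)}$ has $L^r$ norm at most $C_0\sqrt{q+r}\,v_p$. Summing over $q$ gives $\|[g-g^u]_t\|_r\leq2C_0\sqrt r\,v_p$. The same bound holds for $[g-g^{u'}]_t$, since $v$ is decreasing. The triangle inequality and the expansion of the exponential conclude the proof.
\end{proof}

The next lemma turns such estimates into bounds on likelihood ratios. The exponent $1/2$ in \eqref{eq:LR1} is what will close the induction of Section \ref{sec:scales}.

\begin{lem}\label{lem:LR}
Let $\mathcal G$ be a $\sigma$-field and $G\in\mathcal G$. For $k<t\leq n$, let $\psi_t$ and $\psi_t'$ be $\mathcal G$-measurable probability densities with respect to $\mu_t$, lying between $1/B_t$ and $B_t$. Suppose that, given $\mathcal G$, the $Y_t$ are independent with densities $\psi_t$. Suppose also that, for some $K\geq1$ and $A>0$,
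\[
\E\big[\ind_G\exp\{[\psi_t-\psi'_t]_t^2/\sigma_t^2\}\big]\leq K,
\qquad 0<\sigma_t\leq A(t-k)^{-(1+d)/2}.
\]
Then $S_t=\prod_{u=k+1}^t(\psi'_u/\psi_u)(Y_u)$ satisfies, for $\theta\in\mathbb Z$, $q\geq2$ and $k\leq s\leq t\leq n$,
\begin{align}
\E[\ind_GS_t^\theta]&\leq CK^{1/2},\label{eq:LR1}\\
\|\ind_G(S_t-S_s)\|_q^2&\leq C_K\sum_{u=s+1}^t\sigma_u^2.\label{eq:LR2}
\end{align}
Both constants may depend on $A$, and only $C_K$ depends on $K$.
\end{lem}

\begin{proof}
Put $\rho_u=[\psi_u-\psi'_u]_u$, so that $\rho_u\leq1$. The ratio $a=\psi_u'/\psi_u$ lies in $[B_u^{-2},B_u^2]$, so Taylor's formula gives
\[
a^\theta\leq1+\theta(a-1)+CB_u^{2|\theta-2|}(a-1)^2.
\]
We integrate against $\psi_u\,d\mu_u$. The linear term vanishes, and \eqref{eq:norm} bounds the last one by $C_1\rho_u^2$ for some constant $C_1$. Hence
$\E[S_t^\theta|\mathcal G]\leq\exp(C_1\sum_u\rho_u^2)$.
Choose $r$, depending only on $C_1$, $A$ and $d$, such that $C_1\sum_{u>k+r}\sigma_u^2\leq1/2$. The first $r$ terms contribute a factor at most $e^{C_1r}$. By H\"older's inequality with weights $C_1\sigma_u^2$, the others contribute at most $K^{1/2}$. This proves \eqref{eq:LR1}.

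Given $\mathcal G$, the process $(S_t)$ is a martingale. By \eqref{eq:norm} and \eqref{eq:LR1},
\[
\|\ind_G(S_u-S_{u-1})\|_q\leq C\|\ind_GS_{u-1}\|_{2q}\|\ind_G\rho_u\|_{2q}\leq C_K\sigma_u,
\]
and \eqref{eq:LR2} follows from \eqref{eq:burk}.
\end{proof}

\section{Forgetting properties of the exact filter}\label{sec:forget}

In this section $f$ is a test function at time $n$, and $1\leq k<n$. We write
\[
j=n-k,\qquad\Y=\sigma(Y_{1:n}),\qquad\A=\sigma(\Lambda_{1:k},Y_{1:n}).
\]
For $1\leq p\leq j$, let $\tilde\PP$ be the law of $(\Lambda_{1:n},Y_{1:n})$ in the model where $\Psi_t$ is replaced by $\Psi_t^{t-p}$ for all $t>k$. The worst-case mixing constants of this truncated model may deteriorate faster than any power of $p$. We avoid them by exchanging the ends of two posterior trajectories, in the spirit of the cluster swapping of \citet{She}.

\begin{lem}\label{lem:swap}
For all $q\geq2$ and $r\geq1$,
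\[
\big\|\tilde\E[f|\A]-\tilde\E[f|\Y]\big\|_{L^q(\tilde\PP)}\leq C\{v_p+(p/j)^r\}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:trunc} and \eqref{eq:norm}, replacing $f$ by $f^{n-p}$ changes the left-hand side by at most $Cv_p$. We may thus assume that $f$ depends on $\lambda_{n-p+1:n}$ only. Put $\tilde F=\tilde\E[f|\A]-\tilde\E[f|\Y]$. Draw the data from $\tilde\PP$, and then a pair $\omega=(\lambda,\lambda')$ of independent paths from the corresponding posterior distribution. The variable
\[
U(\omega)=\{\tilde F(\lambda)-\tilde F(\lambda')\}\{f(\lambda)-f(\lambda')\}
\]
is bounded by $4$ and has mean $2\tilde\E\tilde F^2$.

Let $I=\lfloor j/p\rfloor$ and $u_i=k+ip$ for $0\leq i<I$. Let $\tau_i$ exchange the coordinates of $\lambda$ and $\lambda'$ at all times after $u_i$. The $\tau_i$ are commuting involutions, and they preserve the reference measure $(\zeta\otimes\xi_2\otimes\dots\otimes\xi_n)^{\otimes2}$. Each of them changes the sign of $U$, because $k\leq u_i\leq n-p$.

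The posterior density $W$ of $\omega$ is a product of factors $\varphi(\lambda)\varphi(\lambda')$, where $\varphi$ is a transition density or a potential. The coordinates on which a given $\varphi$ depends straddle at most one of the cuts $u_i$, and its factor is invariant under the exchanges at all the other cuts. Consequently, with $R_i=W\circ\tau_i/W$, applying any subset of the exchanges multiplies $W$ by the product of the corresponding $R_i$. Conditioning on the data and on the orbit of $\omega$, we obtain
\begin{equation}\label{eq:orbit}
2\tilde\E\tilde F^2=\tilde\E\Big[U\prod_{i<I}\frac{1-R_i}{1+R_i}\Big].
\end{equation}

We claim that each $R_i$ is tame. Write $u=u_i$. Let $\PP^u$ be obtained from $\tilde\PP$ by making $\Lambda_{1:u}$ and $\Lambda_{u+1:n}$ independent, with the same marginals, and by using the potentials $\Psi_t^{u\vee(t-p)}$ for $t>u$. Put $T=d\tilde\PP/d\PP^u$. By \eqref{eq:mix}, Lemma \ref{lem:trunc}, and Lemma \ref{lem:LR} with $\sigma_t=Cv_{t-u}$, the variable $T$ is tame under $\tilde\PP$, hence also under $\PP^u$.

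Split the two paths at time $u$, as $\lambda=(x,z)$ and $\lambda'=(x',z')$. Under $\PP^u$, the states and observations up to time $u$ are independent of the later ones. Therefore
\[
R_i=\frac{T(x,z')\,T(x',z)}{T(x,z)\,T(x',z')}.
\]
For the same reason, if the data and the pair are generated from $\PP^u$, each of the four paths in this formula has, jointly with the data, the law $\PP^u$. So $R_i$ is tame in that experiment. The experiment based on $\tilde\PP$ has density $T(x,z)T(x',z')/\E^u[T|\Y]$ with respect to it. This density is tame as well, and the claim follows.

With probability at least $1-CI^{-qr}$, all the $R_i$ therefore lie in $[I^{-1/2},I^{1/2}]$. The product in \eqref{eq:orbit} is then at most $(1-I^{-1/2})^I\leq e^{-\sqrt I}$ in absolute value. Hence $\tilde\E\tilde F^2\leq CI^{-qr}$, which suffices because $|\tilde F|\leq2$.
\end{proof}

We now return to the true model. What matters below is that the exponent is larger than $1/2$.

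\begin{lem}\label{lem:forget}
For all $q\geq2$ and $1\leq k\leq n$,
\[
\|F_{k,n}(\Lambda_{1:k})\|_q\leq C(1+n-k)^{-(1+d)/2}.
\]
\end{lem}

\begin{proof}
Write $F_t=F_{t,n}(\Lambda_{1:t})$. Suppose that $\|F_t\|_q\leq C(1+n-t)^{-\gamma}$ for all $t$ and $q$; this is true for $\gamma=0$. We show that the same then holds with $\gamma'=(\gamma\wedge\frac12)+d/2$. Finitely many applications give the lemma.

Let $k<n$ and take $p=\lceil j^{(2+3d)/(2+4d)}\rceil$, so that $v_p\leq Cj^{-1/2-3d/4}$. Lemma \ref{lem:LR} applies to $\psi_t=\Psi_t$ and $\psi'_t=\Psi_t^{t-p}$, with $\sigma_t=Cv_p$. Thus $S_n=d\tilde\PP/d\PP$ is tame, and $\|S_t-S_s\|_q\leq Cv_p\sqrt{t-s}$.

Let $k=t_0<\dots<t_m=n$ be such that the numbers $n-t_i$, $i\geq1$, are those among $0,1,2,4,\dots$ that are smaller than $j$. Then $t_i-t_{i-1}\leq1+n-t_i$. Put $\bar f=f-\pi_n(f)$. Since $S_t$ involves the states up to time $t$ only, we have, for $\mathcal B=\A$ and for $\mathcal B=\Y$,
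\[
e_{\mathcal B}:=\E[(S_n-1)\bar f\,|\,\mathcal B]=\sum_{i=1}^m\E[(S_{t_i}-S_{t_{i-1}})F_{t_i}\,|\,\mathcal B].
\]
By H\"older's inequality, for every $q$,
\[
\|e_{\mathcal B}\|_q\leq Cv_p\sum_{i=1}^m(1+n-t_i)^{1/2-\gamma}
\leq Cj^{-(\gamma\wedge1/2)-3d/4}\log(2j)\leq Cj^{-\gamma'}.
\]
Bayes' formula reads $\E[S_n\bar f|\mathcal B]=\E[S_n|\mathcal B]\,\tilde\E[\bar f|\mathcal B]$. Using it for both $\sigma$-fields, together with $\E[\bar f|\Y]=0$, we get
\[
F_k=\E[S_n|\A]\Big\{\tilde\E[f|\A]-\tilde\E[f|\Y]+\frac{e_{\Y}}{\E[S_n|\Y]}\Big\}-e_{\A}.
\]
By Lemma \ref{lem:swap} with $r$ large, the difference $\tilde\E[f|\A]-\tilde\E[f|\Y]$ is $O(j^{-\gamma'})$ in every $L^q(\tilde\PP)$. The same holds in every $L^q(\PP)$, since $S_n$ is tame. H\"older's inequality gives $\|F_k\|_q\leq Cj^{-\gamma'}$.
\end{proof}

\section{Filters started from a typical past}\label{sec:typical}

Let $\kappa$ be an $\F_k$-measurable random probability measure on $E^k$. We attach to it a path $\hat\Lambda$ as follows: given $\F_k$, the segment $\hat\Lambda_{1:k}$ has law $\kappa$, and $(\hat\Lambda_t)_{t>k}$ is an independent copy of $(\Lambda_t)_{t>k}$. Let $c_2\in(0,c_1]$ be a constant, which will be chosen in the proof of Lemma \ref{lem:scales} as a function of $c_1$ and $d$ only.

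For $G\in\F_k$ and $K\geq1$, we say that $\kappa$ is \emph{$(K,\ell)$-typical on $G$} if
\begin{equation}\label{eq:typ}
\E\Big[\ind_G\exp\Big\{c_2\frac{[g-g^k]_t^2(\hat\Lambda)}{v_{t-k}^2}\Big\}\Big]\leq K
\end{equation}
for all $k<t\leq k+\ell$ and all $g$ admissible at time $t$. By Lemma \ref{lem:trunc} and \eqref{eq:mix}, the exact posterior $\pi_k$ is $(2\varepsilon^{-2},\ell)$-typical on the whole space, for every $\ell$. A typical measure need not be close to $\pi_k$ in any sense.

\begin{lem}\label{lem:typ}
Let $\kappa$ be $(K,\ell)$-typical on $G$, and let $k\leq n\leq k+\ell$. Then, for $\theta\in\mathbb Z$, $q\geq2$ and any test function at time $n$,
\begin{align}
\E[\ind_G\,\kappa(\bar h_{k,n}^\theta)]&\leq CK^{1/2},\label{eq:typ1}\\
\E[\ind_G\,\kappa(|F_{k,n}|^q)]^{1/q}&\leq C_K(1+n-k)^{-(1+d)/2},\label{eq:typ2}
\end{align}
where only $C_K$ depends on $K$.
\end{lem}

\begin{proof}
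We may assume that $j=n-k\geq1$. Write $x=\hat\Lambda_{1:k}$ and $z=\hat\Lambda_{k+1:n}$. Define a law $\PP^0$ by keeping the joint law of $\F_k$, $x$ and $z$, and generating $y=Y_{k+1:n}$ from the densities $\Psi_t^k(\cdot|z)$. Under $\PP^0$, the pair $(z,y)$ is independent of $(\F_k,x)$, and follows a model that satisfies Hypotheses \ref{h1}--\ref{h3} with the same constants.

For fixed $x$, the true law of $(\Lambda_{k+1:n},Y_{k+1:n})$ given $\Lambda_{1:k}=x$ has density $S_n$ with respect to the law of $(z,y)$, where
\[
S_t=\chi(x_k,z_{k+1})\prod_{u=k+1}^t\frac{\Psi_u}{\Psi_u^k}\qquad(k<t\leq n),
\]
and $\chi\in[\varepsilon^2,\varepsilon^{-2}]$ is the density in \eqref{eq:mix}. By \eqref{eq:typ} and Lemma \ref{lem:LR}, for $k<s\leq t\leq n$,
\begin{equation}\label{eq:S0}
\E^0[\ind_GS_t^\theta]\leq CK^{1/2},\qquad
\|\ind_G(S_t-S_s)\|_{L^q(\PP^0)}\leq C_Kv_{s-k}\sqrt{t-s}.
\end{equation}
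Put $H(x)=\E^0[S_n|x,y]$. By Jensen's inequality, $\E^0[\ind_G\kappa(H^\theta)]\leq CK^{1/2}$. The same bound for $\kappa=\pi_k$ shows that $\pi_k(H)$ is tame under $\PP^0$. Now $\bar h_{k,n}=H/\pi_k(H)$, and $\pi_k(H)$ is the density of $\PP$ with respect to $\PP^0$ on the $\sigma$-field generated by $\F_k$ and $y$. Hence
\[
\E[\ind_G\kappa(\bar h_{k,n}^\theta)]=\E^0[\ind_G\kappa(H^\theta)\pi_k(H)^{1-\theta}],
\]
and \eqref{eq:typ1} follows from the Cauchy-Schwarz inequality.

For \eqref{eq:typ2}, we may assume that $j\geq2$. Put $\bar f=f^k-\E^0[f^k|y]$ and
\[
V(x)=H(x)^{-1}\,\E^0[S_n(f-f^k)+S_n\bar f\,|\,x,y].
\]
By Bayes' formula, $V(x)=F_{k,n}(x)+\pi_n(f)-\E^0[f^k|y]$. By \eqref{eq:typ}, the variable $\ind_G(f-f^k)$ is $O(v_j)$ in every $L^q(\PP^0)$.

To treat $S_n\bar f$, let $n-t_0$ be the largest power of two not exceeding $j/2$. Let $t_0<\dots<t_m=n$ be such that the $n-t_i$, $i\geq1$, run through the smaller powers of two and zero. With $F^0_t=\E^0[\bar f|z_{k+1:t},y]$, we have
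\[
\E^0[S_n\bar f|x,y]=\E^0\Big[S_{t_0}F^0_{t_0}+\sum_{i=1}^m(S_{t_i}-S_{t_{i-1}})F^0_{t_i}\,\Big|\,x,y\Big].
\]
Note that $n-t_0>j/4$ and $t_0-k\geq j/2$. We apply \eqref{eq:S0}, and Lemma \ref{lem:forget} to the model of $(z,y)$. On $G$, the last display has $L^q(\PP^0)$ norm at most
\[
C_Kj^{-(1+d)/2}+C_Kv_j\sum_{i=1}^m(1+n-t_i)^{-d/2}\leq C_Kj^{-(1+d)/2}.
\]
By H\"older's inequality, $\E^0[\ind_G\kappa(|V|^q)]^{1/q}\leq C_Kj^{-(1+d)/2}$ for every $q$, and the same is true for $\pi_k$ on the whole space. Finally $\pi_k(HF_{k,n})=0$, so that $F_{k,n}=V-\pi_k(HV)/\pi_k(H)$. A last use of H\"older's inequality, which also takes us from $\PP^0$ to $\PP$, gives \eqref{eq:typ2}.
\end{proof}

\section{Typicality of the particle trajectories}\label{sec:scales}

For an interval $I$ of positive integers, define the loss of log-likelihood
\[
D_I=\sum_{t\in I}\log(L_t/L_t^N),\qquad D_\emptyset=0.
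\]
The following lemma says that the particle trajectories can depart from the prior on an interval only at the price of such a loss. It is a local form of the change of measure used by \citet{ADH}; see also the entropy bound of \citet{Nae}.

\begin{lem}\label{lem:entropy}
Let $1\leq s\leq k$, and let $\hat\Lambda$ be the path attached to $\kappa=\nu_k$. For any function $\Phi\geq0$ of the coordinates $(\lambda_t)_{t\geq s}$,
\[
\E\big[e^{-D_{[s,k-1]}}\Phi(\hat\Lambda)\big]\leq\varepsilon^{-4}\,\E\Phi(\Lambda).
\]
\end{lem}

\begin{proof}
Put $\bar\Phi(\lambda_{s:k})=\E\Phi(\lambda_{s:k},(\Lambda_t)_{t>k})$. Given the data and the earlier particles, each $\nu_t^N$ has mean $\nu_t$. Hence, given the data and the particles up to time $s-1$, the mean of $L_s^N\cdots L_{k-1}^N\nu_k(\bar\Phi)$ is
\[
\int\nu_s(d\lambda_{1:s})\Big\{\prod_{t=s}^{k-1}\Psi_t(Y_t|\lambda_{1:t})Q_{t+1}(\lambda_t,d\lambda_{t+1})\Big\}\bar\Phi(\lambda_{s:k}).
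\]
The product $L_s\cdots L_{k-1}$ is the density of $Y_{s:k-1}$ given $\F_{s-1}$. Dividing by it and averaging over these observations therefore amounts to integrating each $Y_t$ against $\mu_t$, which removes the potentials. In the remaining integral, $\lambda_s$ is drawn from $\zeta$ if $s=1$, and from a mixture of the measures $Q_s(\lambda,\cdot)$ otherwise. By \eqref{eq:mix}, that integral is at most $\varepsilon^{-2}\E\bar\Phi(\Lambda_{s:k})\leq\varepsilon^{-4}\E\Phi(\Lambda)$.
\end{proof}

We fix the scales
\begin{equation}\label{eq:scales}
J=\Big\lceil\frac{\log_2N}{1+d}\Big\rceil,\qquad\ell=2^J,\qquad M=\lceil\ell^{1+1/(2d)}\rceil,
\end{equation}
so that $N^{1/(1+d)}\leq\ell\leq2N^{1/(1+d)}$. An interval $[s,t]$ is called \emph{faithful} if
\[
L_s^N\cdots L_t^N\geq\tfrac12\,\nu_s(\Psi_sh_{s,t}).
\]
In words, the particle estimate of the likelihood of $Y_{s:t}$ is at least half of its value under the exact recursion started from $\nu_s$.

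We define events $G_{k,j}\in\F_{k-1}$ by induction on $j$. The event $G_{k,0}$ is the whole space. With $W_k=[(k-2M)\vee1,k-1]$, the event $G_{k,j+1}$ occurs if $G_{s,j}$ occurs for every $s\in W_k$, and every subinterval of $W_k$ with at most $2^j$ elements is faithful.

\begin{lem}\label{lem:scales}
There exists a constant $K$ such that $\nu_k$ is $(K,2^j)$-typical on $G_{k,j}$, for all $N\geq1$, $k\geq1$ and $0\leq j\leq J$.
\end{lem}

\begin{proof}
Since $[g-g^k]_t\leq2$, the statement holds for $j=0$ with some constant $K_0$. Suppose that it holds at a level $j<J$, for all $k$, with a constant $K_j\geq1$. We show that it holds at level $j+1$ with $K_{j+1}=CK_j^{1/2}$. This proves the lemma, with $K=K_0\vee C^2$.

Let $[s,t]\subset W_k$ have at most $2^j$ elements. On $G_{k,j+1}$ this interval is faithful, so that
\[
e^{D_{[s,t]}}\leq\frac{2L_s}{\nu_s(\Psi_s\bar h_{s,t})}\leq2B_s(Y_s)^2\,\nu_s(\bar h_{s,t}^{-1}).
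\]
As $G_{k,j+1}\subset G_{s,j}$, the Cauchy-Schwarz inequality and \eqref{eq:typ1} give
\begin{equation}\label{eq:loss}
\E\big[\ind_{G_{k,j+1}}e^{D_{[s,t]}}\big]\leq CK_j^{1/2}.
\end{equation}

Now let $g$ be admissible at a time $t$ with $1\leq t-k\leq2^{j+1}$. Put $m_i=2^i(t-k)$, and let $i_*$ be the first index such that $m_{i_*}\geq M$. Then
\[
g-g^k=(g-g^{t-m_{i_*}})+\sum_{0\leq i<i_*}(g^{t-m_{i+1}}-g^{t-m_i}).
\]
By Lemma \ref{lem:trunc} and \eqref{eq:scales}, the first term has norm at most $CM^{-d}\leq Cv_{m_0}$, whatever the path.

Let $\rho_i=[g^{t-m_{i+1}}-g^{t-m_i}]_t(\hat\Lambda)$. It depends only on the coordinates from time $s_i=(t-m_{i+1}+1)\vee1$ onwards, and $s_i\leq k$. Define $T_i$ by
\[
c_1\rho_i^2/v_{m_i}^2=T_i+D_{[s_i,k-1]}.
\]
Lemmas \ref{lem:trunc} and \ref{lem:entropy} give $\E e^{T_i}\leq2\varepsilon^{-4}$. The interval $[s_i,k-1]$ lies in $W_k$, because $m_{i+1}<2M$. It has at most $m_{i+1}\leq2^{i+2}2^j$ elements. Thus $D_{[s_i,k-1]}$ is a sum of at most $2^{i+2}$ losses to which \eqref{eq:loss} applies.

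By the Cauchy-Schwarz inequality, $(\sum_i\rho_i)^2\leq C\sum_i2^{id}\rho_i^2$. Moreover $v_{m_i}^2\leq C2^{-i(1+2d)}v_{m_0}^2$. Therefore
\[
\frac{[g-g^k]_t^2(\hat\Lambda)}{v_{t-k}^2}\leq C+C_2\sum_{0\leq i<i_*}2^{-i(1+d)}\big(T_i+D_{[s_i,k-1]}\big),
\]
where $C_2$ depends only on $c_1$ and $d$. After splitting the losses, the last term is a linear combination, with positive coefficients, of variables $X$ such that $\E[\ind_{G_{k,j+1}}e^X]\leq CK_j^{1/2}$. The coefficients sum to at most
\[
C_3=C_2\sum_{i\geq0}2^{-i(1+d)}(1+2^{i+2}),
\]
which is finite because $d>0$. We choose $c_2=c_1\wedge C_3^{-1}$. H\"older's inequality then yields \eqref{eq:typ} on $G_{k,j+1}$, with the constant $CK_j^{1/2}$.
\end{proof}

For $k\leq n$, introduce the normalised weights and their sampling errors,
\[
w_{k,n}=\frac{\Psi_kh_{k,n}}{\nu_k(\Psi_kh_{k,n})},\qquad e_{k,n}=\nu_k^N(w_{k,n})-1.
\]
For integer $q\geq2$, Jensen's inequality gives
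$\nu_k(w_{k,n}^q)\leq B_k(Y_k)^{2q}\nu_k(\bar h_{k,n}^q)\nu_k(\bar h_{k,n}^{-q})$.
Given all the data and the earlier particles, $e_{k,n}$ is an average of $N$ independent centred variables. So Lemma \ref{lem:scales}, \eqref{eq:typ1} and \eqref{eq:burk} show that, for $n-k\leq2^j\leq\ell$,
\begin{equation}\label{eq:weights}
\E[\ind_{G_{k,j}}\nu_k(w_{k,n}^q)]\leq C,\qquad
\|\ind_{G_{k,j}}e_{k,n}\|_q\leq CN^{-1/2}.
\end{equation}

\begin{lem}\label{lem:rare}
For every $r\geq1$, one has $\PP(G_{k,J}^c)\leq CN^{-r}$ for all $k$ and $N$.
\end{lem}

\begin{proof}
For $j<J$, call $[s,t]$ a \emph{fault of level $j$} if it has at most $2^j$ elements and is not faithful, although $G_{u,j}$ occurs for every $u\in[s,t]$.

For $u<t$ we have $\nu_u^N(\Psi_uh_{u,t})=L_u^N\nu_{u+1}(\Psi_{u+1}h_{u+1,t})$, and therefore
\[
\frac{L_s^N\cdots L_t^N}{\nu_s(\Psi_sh_{s,t})}=\prod_{u=s}^t(1+e_{u,t}).
\]
If $|\sum_ue_{u,t}|\leq1/4$ and $\sum_ue_{u,t}^2\leq1/4$, this product is at least $e^{-1/2}>1/2$, because $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$. Given the data, the variables $\ind_{G_{u,j}}e_{u,t}$ are martingale differences. By \eqref{eq:weights} and \eqref{eq:burk}, their sum has $L^q$ norm at most $C\sqrt{\ell/N}$, and the sum of their squares has $L^{q/2}$ norm at most $C\ell/N$. A given interval is thus a fault of a given level with probability at most $C(\ell/N)^{q/2}$, for every $q$.

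If $G_{k,j+1}$ fails, then either $G_{s,j}$ fails for some $s\in W_k$, or $W_k$ contains a fault of level $j$. Since $G_{s,0}$ never fails, the failure of $G_{k,J}$ implies that $[k-2MJ,k-1]$ contains a fault of some level. Hence
\[
\PP(G_{k,J}^c)\leq CJ(2MJ)^2(\ell/N)^{q/2}.
\]
The factor $J(2MJ)^2$ is bounded by a multiple of a fixed power of $N$, and $\ell/N\leq2N^{-d/(1+d)}$. It remains to take $q$ large.
\end{proof}

\section{Main result}\label{sec:main}

\begin{thm}\label{thm:main}
Assume Hypotheses \ref{h1}--\ref{h3}, and that the data are generated by the model of Section \ref{sec:model}. For every $q\in[1,\infty)$ there exists a constant $C$ such that, for all $n\geq1$, all $N\geq1$ and every test function $f$ at time $n$,
\[
\big\|\pi_n^N(f)-\pi_n(f)\big\|_q\leq\frac{C}{\sqrt N}.
\]
In particular, this holds for every function $f$ of the last state such that $|f|\leq1$.
\end{thm}

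\begin{proof}
We may take $q\geq2$. Let $s=(n-\ell)\vee1$, write $G_k=G_{k,J}$, and drop the index $n$ from $w_{k,n}$, $e_{k,n}$ and $F_{k,n}$. We use the telescopic decomposition of \citet{DMG}. Put
\[
A_k=\nu_k(w_kF_k)\quad(k\leq n),\qquad A_{n+1}=\pi_n^N(f)-\pi_n(f).
\]
Thus $A_k+\pi_n(f)$ is the estimate obtained by running the exact recursion from $\nu_k$. In particular $A_1=0$, and $A_{k+1}=\nu_k^N(w_kF_k)/\nu_k^N(w_k)$. It follows that
\[
\Delta_k:=A_{k+1}-A_k=\frac{a_k}{1+e_k},\qquad a_k=\nu_k^N\{w_k(F_k-A_k)\}.
\]

For $s\leq k\leq n$, Lemma \ref{lem:scales}, \eqref{eq:typ2}, \eqref{eq:weights} and H\"older's inequality give
\[
\|\ind_{G_k}A_k\|_q+\E\big[\ind_{G_k}\nu_k(|w_k(F_k-A_k)|^q)\big]^{1/q}\leq C(1+n-k)^{-(1+d)/2}.
\]
Either $s=1$ or $n-s=\ell\geq N^{1/(1+d)}$. In both cases, $\|\ind_{G_s}A_s\|_q\leq CN^{-1/2}$. Given the data and the earlier particles, $a_k$ is an average of $N$ independent centred variables, so
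\[
\|\ind_{G_k}a_k\|_q\leq CN^{-1/2}(1+n-k)^{-(1+d)/2}.
\]

From $\Delta_k=a_k-\Delta_ke_k$ and $|\Delta_k|\leq2$, we obtain
\[
\Delta_k=a_k-a_ke_k+\Delta_ke_k^2,\qquad|\Delta_k|\leq|a_k|+2|e_k|.
\]
The $\ind_{G_k}a_k$ are martingale differences given the data. Hence, by \eqref{eq:burk} and \eqref{eq:weights},
\begin{align*}
\Big\|\sum_{k=s}^n\ind_{G_k}a_k\Big\|_q&\leq\frac{C}{\sqrt N}\Big\{\sum_{j\geq0}(1+j)^{-1-d}\Big\}^{1/2},\\
\sum_{k=s}^n\|\ind_{G_k}a_ke_k\|_q&\leq\frac CN\sum_{j=0}^{\ell}(1+j)^{-1/2},\\
\sum_{k=s}^n\|\ind_{G_k}\Delta_ke_k^2\|_q&\leq\frac{C(\ell+1)}{N^{3/2}}.
\end{align*}
Since $\ell\leq2N$, each right-hand side is at most $CN^{-1/2}$. This bounds $A_{n+1}=A_s+\sum_{k=s}^n\Delta_k$ on the event $G_s\cap\dots\cap G_n$. By Lemma \ref{lem:rare}, the complementary event has probability at most $CN^{-q/2}$, and on it we use $|A_{n+1}|\leq2$.
\end{proof}

The theorem also controls the particle estimate $Z_n^N=L_1^N\cdots L_n^N$ of the likelihood $Z_n=L_1\cdots L_n$.

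\begin{cor}\label{cor:lik}
Under the conditions of Theorem \ref{thm:main}, for all $n$ and $N$,
\[
0\leq\E\log\frac{Z_n}{Z_n^N}\leq C\frac nN,\qquad
\E\Big|\frac{Z_n^N}{Z_n}-1\Big|\leq C\s\sqrt{\frac nN}.
\]
\end{cor}

\begin{proof}
Regard $L_k$ and $L_k^N$ as functions of the value $y$ of $Y_k$. Both are probability densities, and given the earlier data and the particles drawn at time $k$, the observation $Y_k$ has density $L_k$. Bounding the Kullback-Leibler divergence by the chi-square divergence, we get
\[
0\leq\E\log\frac{L_k}{L_k^N}\leq\int B_k(y)\,\E\{L_k^N(y)-L_k(y)\}^2\,\mu_k(dy).
\]
For $k\geq2$ and fixed $y$, the map
$\lambda_{1:k-1}\mapsto\int Q_k(\lambda_{k-1},d\lambda_k)\Psi_k(y|\lambda_{1:k})/\{2B_k(y)\}$
is a test function at time $k-1$. Theorem \ref{thm:main} and the variance of the sampling step at time $k$ give $\E\{L_k^N(y)-L_k(y)\}^2\leq CB_k(y)^2/N$. For $k=1$, only the sampling step contributes. Summing over $k$ proves the first claim. The second is Pinsker's inequality, since $Z_n^N/Z_n$ has mean one.
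\end{proof}

\section{Sharpness of the memory condition}\label{sec:sharp}

Theorem \ref{thm:main} covers influences of order $j^{-\alpha}$ for every $\alpha>1$. Below this exponent, even time-uniform consistency may fail.

\begin{thm}\label{thm:sharp}
Let $\alpha<1$. There exist constants $c,C>0$ and a time-inhomogeneous model with the following properties. The $\Lambda_n$ are independent uniform signs, $Y_n\in\{-1,1\}$, $1/2\leq\Psi_n\leq3/2$ and $\phi_{n,j}\leq C(1+j)^{-\alpha}$. For data generated by this model, $f(\lambda_{1:n})=\lambda_n$, and every $N\geq1$,
\[
\limsup_{n\to\infty}\E|\pi_n^N(f)-\pi_n(f)|\geq c.
\]
\end{thm}

\begin{proof}
We may assume that $\alpha>1/2$. Divide time into consecutive episodes $R=1,2,\dots$. Episode $R$ consists of the consecutive blocks
\[
I_R,\ W,\ O_R,\ I_{R-1},\ O_{R-1},\ \dots,\ I_1,\ O_1,
\]
followed by one last time $n$. Here $|I_r|=|O_r|=3^r$ and $|W|=3^R$. Put
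\[
s_r=\tanh\Big(3^{-r/2}\sum_{t\in I_r}\lambda_t\Big)\quad(r\leq R),\qquad s_{R+1}=1.
\]
The $s_r$ never vanish, because the blocks have odd length. With $\mu_t$ uniform, take $\Psi_t(y|\lambda_{1:t})=1+yu_t/2$, where
\[
u_t=3^{r(1/2-\alpha)}s_rs_{r+1}\quad(t\in O_r),\qquad u_n=\lambda_ns_1,
\]
and $u_t=0$ at all other times. For $t\in O_r$, the relevant states lie at lags at most $C3^r$, and each has influence at most $C3^{-r\alpha}$. The bound on $\phi_{t,j}$ follows.

Let $\tau_r$ be the majority sign of the observations in $O_r$, and put $T=Y_n\tau_1\cdots\tau_R$. Given $\Lambda$, the mean of $\tau_r$ is $\beta_r\,\mathrm{sign}(s_rs_{r+1})$ for some $\beta_r\in(0,1]$. Hence
\[
\E[\pi_n(f)T]=\E[\Lambda_nT]=\tfrac12\,\E\Big[|s_1|\prod_{r=1}^R\beta_r\Big].
\]
Hoeffding's inequality gives $1-\beta_r\leq2\exp\{-3^{r(2-2\alpha)}s_r^2s_{r+1}^2/8\}$. Also, $\PP(|s_r|\leq x)\leq C(x+3^{-r/2})$. Taking $x=3^{-r(1-\alpha)/4}$ shows that $\E(1-\beta_r)$ decreases geometrically in $r$, uniformly in $R$. Choose $r_0$ such that $\sum_{r>r_0}\E(1-\beta_r)\leq1/2$ for all $R$. The variable $|s_1|\beta_1\cdots\beta_{r_0}$ is bounded below by a positive constant. Therefore $\E[\pi_n(f)T]\geq c>0$ for all $R>r_0$.

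During the block $W$ all weights are equal. At each of its steps, all the particles choose the same parent with probability $N^{1-N}$, independently of the data and of the other steps. If this happens at least once, all the particles agree on $I_R$ from then on. Their weights are then equal throughout $O_R$, and the output of the algorithm does not depend on the observations in $O_R$.

Now, changing the signs of all the states in the episode and of the observations in $O_R$ preserves the law of the model. So changing the signs of these observations alone preserves the law of the data, and it changes $T$ into $-T$. It follows that
\[
|\E[\pi_n^N(f)T]|\leq(1-N^{1-N})^{3^R},
\]
which tends to zero as $R\to\infty$. Since $|T|=1$, the theorem is proved.
\end{proof}

\section{Applications to practical models}\label{sec:applis}

In both applications, $(\Lambda_n)$ is a Markov chain that satisfies Hypothesis \ref{h1}, and the data are generated by the model.

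\subsection{Mixture Kalman filter for long-memory signals}

Suppose that we observe
\begin{equation}\label{eq:lm}
\tilde Y_n=X_n+b(\Lambda_n)+\varsigma V_n,
\end{equation}
where $b$ is a bounded function, $\varsigma\geq0$, the $V_n$ are independent $\mathcal N(0,1)$ variables, and $X$ is a centred Gaussian process. The processes $X$, $\Lambda$ and $V$ are independent. The mixture Kalman filter \citep{ChenLiu} simulates $\Lambda$ and integrates out $X$. We consider the version that proposes from $Q_n$, and weights each path by the Gaussian predictive density of $\tilde Y_n$. It estimates $\E[X_n|\tilde Y_{1:n}]$ by the weighted average $\hat X_n^N$ of the conditional means of $X_n$ given the data and each path.

\begin{cor}\label{cor:lm}
In model \eqref{eq:lm}, assume one of the following conditions.
\begin{enumerate}
\item[(i)] The variables $\sum_{j=0}^{n-1}a_jX_{n-j}$, $n\geq1$, are independent $\mathcal N(0,1)$, where $a_0\neq0$ and $|a_j|\leq C(1+j)^{-1-d}$ for some $d>0$.
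\item[(ii)] $X$ is a stationary ARFIMA$(0,d,0)$ process with $0<d<1/2$, and $\varsigma=0$.
\end{enumerate}
Then the conclusions of Theorem \ref{thm:main} and Corollary \ref{cor:lik} hold for the mixture Kalman filter. Moreover, for every $q\in[1,\infty)$,
\[
\sup_{n\geq1}\big\|\hat X_n^N-\E[X_n|\tilde Y_{1:n}]\big\|_q\leq\frac C{\sqrt N}.
\]
\end{cor}

\begin{proof}
Let $\Omega_n$ be the precision matrix of $U_{1:n}$, where $U_t=X_t+\varsigma V_t$. Put
$\omega_{n,j}=\Omega_n(n,n-j)/\Omega_n(n,n)^{1/2}$.
The normalised innovations $\sum_j\omega_{n,j}U_{n-j}$ are independent $\mathcal N(0,1)$ variables. So $Y_n=\sum_j\omega_{n,j}\tilde Y_{n-j}$ defines a causal and invertible transformation of the data. Given $\Lambda$, the $Y_n$ are independent, with laws $\mathcal N(m_n,1)$, where $m_n=\sum_j\omega_{n,j}b(\Lambda_{n-j})$. With $\mu_n=\mathcal N(0,1)$, the potential is
\[
\Psi_n(y|\lambda_{1:n})=\exp(m_ny-m_n^2/2).
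\]
It equals the weight of the mixture Kalman filter, up to a factor that does not depend on the path.

Suppose that
\begin{equation}\label{eq:omega}
\sum_{j\geq p}\omega_{n,j}^2\leq C(1+p)^{-1-2d}\qquad(n\geq1,\ p\geq0).
\end{equation}
Then $m_n$ is uniformly bounded, and Hypotheses \ref{h2} and \ref{h3} hold with $B_n(y)=Ce^{C|y|}$ and $\phi_{n,j}=2\|b\|_\infty|\omega_{n,j}|$. Furthermore,
\[
\E[X_n|\Lambda_{1:n},\tilde Y_{1:n}]=\tilde Y_n-b(\Lambda_n)-\varsigma^2\omega_{n,0}(Y_n-m_n).
\]
This is a function of the data plus a fixed multiple of a test function, and all the claims follow. It remains to check \eqref{eq:omega}.

In case (i), let $A_n$ be the lower triangular matrix $(a_{i-l})_{1\leq l\leq i\leq n}$. Then
\[
\Omega_n=A_n^\top(I+\varsigma^2A_nA_n^\top)^{-1}A_n.
\]
By the theorem of \citet{Jaf}, the matrices on $\mathbb Z$ with entries $O\{(1+|i-l|)^{-1-d}\}$ form an algebra, which contains the inverse of each of its elements that is invertible on $\ell^2$. We apply it to a block diagonal matrix whose blocks are all the matrices $I+\varsigma^2A_nA_n^\top$, completed by the identity. We obtain $|\Omega_n(i,l)|\leq C(1+|i-l|)^{-1-d}$, uniformly in $n$. Since $\Omega_n(n,n)\geq a_0^2/\{1+\varsigma^2(\sum_j|a_j|)^2\}$, condition \eqref{eq:omega} follows.

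In case (ii), the innovation variances are bounded below. The coefficient of $X_{n+1-j}$ in the linear prediction of $X_{n+1}$ from $X_{1:n}$ is \citep{Hos}
\[
-\binom nj\frac{\Gamma(j-d)\,\Gamma(n-d-j+1)}{\Gamma(-d)\,\Gamma(n-d+1)},\qquad1\leq j\leq n.
\]
By Stirling's formula, it is at most $Cj^{-1-d}\{n/(n-j+1)\}^d$ in absolute value. For $j\leq n/2$ this is $O(j^{-1-d})$. The squares of the other terms sum to at most $Cn^{-2}\sum_{i\leq n}i^{-2d}\leq Cn^{-1-2d}$. Hence \eqref{eq:omega} holds.
\end{proof}

Condition (i) covers every ARFIMA process started at rest with an invertible moving average part, for any order of integration $d>0$. Indeed, the coefficients of $(1-z)^d$ are $O(j^{-1-d})$, and this bound survives multiplication by a rational function without poles in the closed unit disc. The signal need not be stationary.

Model \eqref{eq:lm} describes a switching mean in long-memory noise. It also describes log squared returns in the long-memory stochastic volatility model \citep{BCL}, provided the observation noise is taken to be a finite normal mixture with a common variance, a restricted form of the device of \citet{KSC}. The range $1/2<d<1$ is a discrete-time counterpart of rough volatility \citep{GJR}. The exact log chi-square noise, and mixtures with unequal variances, are not covered.

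\subsection{Linear state processes}

\citet{CDR} observed that an autoregressive state process can be treated as a path-dependent function of its innovations. More generally, let $\Lambda_n$ take values in a bounded interval, and put
\[
X_n=\sum_{j=0}^{n-1}a_j\Lambda_{n-j},\qquad|a_j|\leq C(1+j)^{-1-d},\quad d>0.
\]

\begin{cor}
Given this process, let the $Y_n$ be independent, and either Bernoulli with parameter $1/(1+e^{X_n})$, or Poisson with mean $e^{X_n}$, or $\mathcal N(X_n,1)$. For every Lipschitz function $g$ and every $q\in[1,\infty)$, the particle estimate of $\E[g(X_n)|Y_{1:n}]$ has $L^q$ error at most $C/\sqrt N$, uniformly in $n$.
\end{cor}

\begin{proof}
The process $X_n$ is bounded. Take for $\mu_n$ the law of the observation when $X_n=0$. In each case the density, its reciprocal and its derivative in $x$ are bounded by $B(y)=Ce^{C|y|}$, which has moments of all orders under $\mu_n$. Hypotheses \ref{h2} and \ref{h3} hold with $\phi_{n,j}=C|a_j|$, and $g(X_n)$ is a fixed multiple of a test function.
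\end{proof}

For $a_j=\rho^j$ and binary observations, this is the last example of \citet{CDR}. For data generated by the model, the Monte Carlo rate thus holds for every $|\rho|<1$.

\section{Conclusion}

For data generated by the model, and under our mixing and envelope conditions, the stability of the particle filter is governed by the influence of single states, with critical exponent one, even when the worst-case truncation error decays very slowly. Three questions remain. The first is the behaviour at the critical exponent. The second is the extension to potentials that depend on past observations in a way that no transformation of the data removes, as in GARCH mixtures with long memory; the proof of Lemma \ref{lem:entropy} would survive, but our use of the prior in Lemma \ref{lem:trunc} would not suffice. The third concerns algorithms that simulate a fractional Gaussian signal instead of integrating it out. There the influence of a single state is unbounded, and the induction of Section \ref{sec:scales} would need a different starting point.

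\end{document}
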